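# WELL BEHAVED SELF-CONCORDANT BARRIERS: THE THRESHOLD 16/9

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A convex function is asymptotically well behaved, in the sense of Auslender and Crouzeix, when its stationary sequences are minimizing. One of their examples is the logarithmic barrier of the orthant. We prove that all self-concordant barriers with parameter $\nu$ have this property if and only if $\nu\le 16/9$. For every $\nu$ we find the least $\kappa\ge0$ such that $(1+\|x_n\|)^\kappa\nabla f(x_n)\to0$ forces $\{x_n\}$ to be minimizing for all these barriers. For $-\log\det$ of a real symmetric affine matrix function, the property always holds up to order 3 and can fail from order 4 on. An application to the approximate proximal method follows.

## I INTRODUCTION

Let $f$ be a closed proper convex function on $\mathbb R^N$ and let $m\ge-\infty$ be its infimum. A sequence $\{x_n\}$ is *minimizing* if $f(x_n)\to m$. Auslender and Crouzeix [2] introduced the class $\mathcal F$ of functions for which a small subgradient is a reliable stopping test:

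$$c_n\in\partial f(x_n),\quad c_n\to0\quad\Longrightarrow\quad f(x_n)\to m. \tag{1.1}$$

The difficulty comes only from unbounded sequences. Indeed, in the differentiable case,

$$f(x_n)\le f(y)+\|\nabla f(x_n)\|\,\|x_n-y\|\qquad\forall y. \tag{1.2}$$

This also shows that the stronger test $(1+\|x_n\|)\nabla f(x_n)\to0$ is valid for every convex function.

A motivating example in [2] is $-\sum\log x_i$, the opposite of the "Log x" entropy. It belongs to $\mathcal F$ although its level sets are unbounded. It later became the model for the barriers of Nesterov and Nemirovskii [8]. Let $\nu\ge1$. A convex $C^3$ function $f$ on a nonempty open convex set $Q$ is a *self-concordant barrier with parameter $\nu$*, or briefly a *$\nu$-barrier*, if it tends to $+\infty$ at every boundary point of $Q$ and

$$|f'''(x)[d,d,d]|\le2\,(f''(x)[d,d])^{3/2},\qquad (f'(x)[d])^2\le\nu f''(x)[d,d]\qquad\forall x\in Q,\ \forall d. \tag{1.3}$$

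We put $f=+\infty$ outside $Q$. How far does the entropy example extend to these functions?

The answer involves the function

$$a(\gamma)=\frac{4\gamma^3}{3\gamma-1},\qquad a'(\gamma)=\frac{12\gamma^2(2\gamma-1)}{(3\gamma-1)^2},\qquad \tfrac23\le\gamma\le1 .$$

Since $a''(\gamma)=24\gamma(3\gamma^2-3\gamma+1)/(3\gamma-1)^3>0$, the derivative $a'$ increases from $16/9$ to $3$. Set

$$\kappa(\nu)=\begin{cases}0&\text{if }1\le\nu\le16/9,\\ \gamma-a(\gamma)/\nu,\ \text{ where }a'(\gamma)=\nu,&\text{if }16/9\le\nu\le3,\\ 1-2/\nu&\text{if }\nu\ge3.\end{cases} \tag{1.4}$$

For $\nu>16/9$ this is the maximum of $\gamma-a(\gamma)/\nu$ over $[2/3,1]$, and it lies in $(0,1)$.

We shall prove that the test

$$(1+\|x_n\|)^{\kappa(\nu)}\,\nabla f(x_n)\to0 \tag{1.5}$$

is valid for every $\nu$-barrier in every dimension. For $\nu>16/9$, no smaller exponent is valid for all $\nu$-barriers, even in the plane. In particular, for each $\nu>16/9$ there is a $\nu$-barrier and a sequence along which its gradient tends to $0$ while its value tends to $+\infty$.

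The class $\mathcal F$ was studied further in [1]. Li [6] showed that it contains all convex polynomials, while an example of Shironin (see [3, Example 2.12]) shows that it does not contain all maxima of two of them. For barriers, much work has gone into the least parameter that a given domain allows, see [5], [8] and, for the power cone, [10]. That is a different question, since we shall find good and bad barriers on the same domain. We know of no earlier result relating the parameter to (1.1).

Our tools, the central path and the ellipsoids around analytic centers, come from [7], [8]. Our construction starts from the shape of the known barriers for power cones (see [9]), but with a logarithmic correction of the opposite sign.

Section II establishes (1.5) and its optimality, and ends with the matrix form of the "Log x" entropy. Section III shows that $\kappa(\nu)$ is also the critical exponent for the tolerances in the approximate proximal method of [2]. We write $(.,.)$ and $\|.\|$ for the Euclidean inner product and norm. The letter $C$ denotes positive constants which may depend on $f$, but not on the current point.

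## II CHARACTERIZATION OF THE GOOD PARAMETERS

Let $f$ be a $\nu$-barrier on $Q$. The second inequality in (1.3) says that $e^{-f/\nu}$ is concave. Hence

$$e^{f(x)/\nu}\le e^{f(y)/\nu}\Big(1+\frac1\nu(\nabla f(x),x-y)\Big)\qquad\forall x,y\in Q. \tag{2.1}$$

A positive concave function on a line is constant, so $f$ is constant along every line contained in $Q$. Projecting orthogonally along these lines preserves values and gradient norms, and does not increase $\|x\|$. We may therefore suppose that $Q$ contains no line.

Then $f''(x)$ is positive definite [7, Theorem 4.1.3]. Write $\|d\|_x=f''(x)[d,d]^{1/2}$, and let $\|.\|_x^*$ be the dual norm. We use two classical facts [7, Theorems 4.1.11 and 4.2.5].

i) If $\|\nabla f(y)-s\|_y^*<1$ for some $y\in Q$, then $s\in\nabla f(Q)$.

ii) If $x,y\in Q$ and $(\nabla f(y),x-y)\ge0$, then $\|x-y\|_y\le\nu+2\sqrt\nu$.

**Until Proposition 2.3 inclusive, $Q$ is unbounded and contains no line.** By ii), $\nabla f$ never vanishes. By i) and (1.3),

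$$1\le\|\nabla f(y)\|_y^*\le\sqrt\nu\qquad\forall y\in Q. \tag{2.2}$$

Fix $y_0\in Q$ and put $g=\nabla f(y_0)$. Call $\tau(x)=(g,y_0-x)$ the *height* of $x$.

**Lemma 2.1** *There is a $C^1$ curve $y(t)$, $t\ge0$, with $y(0)=y_0$ and $\nabla f(y(t))=e^{-t}g$. It satisfies*

$$f(y(t))\le f(y_0)-t. \tag{2.3}$$

*The set $\{x\in Q:\tau(x)\le1\}$ is bounded. Every $x\in Q$ with $\tau(x)\geq0$ can be written $x=y(t)+v$ with $t\ge 0$, $(g,v)=0$ and*

$$\|v\|_{y(t)}\le\nu+2\sqrt\nu,\qquad \|v\|\le Ce^t,\qquad C^{-1}e^t\le1+\|x\|\le Ce^t. \tag{2.4}$$

**Proof** By i) and (2.2), if $s\in\nabla f(Q)$ then $\theta s\in\nabla f(Q)$ whenever $|1-\theta|<\nu^{-1/2}$. Iterating, $y(t)$ exists for all $t$. It is unique by strict convexity, and $C^1$ by the inverse function theorem.

Put $\mu(t)=\|\nabla f(y(t))\|^*_{y(t)}$. Then

$$\dot y=-f''(y)^{-1}\nabla f(y),\qquad \frac d{dt}f(y)=-\mu^2,\qquad \frac d{dt}\tau(y)=e^t\mu^2 .$$

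With (2.2) this gives (2.3) and

$$e^t-1\le\tau(y(t))\le\nu(e^t-1).$$

Since $\tau(y(\log 2))\ge1$, fact ii) at $y(\log2)$ shows that $\{x\in Q:\tau(x)\le1\}$ is bounded. If $x\in Q$ and $\tau(x)\ge0$, this set contains $y_0+(x-y_0)/(1+\tau(x))$. Thus $1+\|x\|\le C(1+\tau(x))$. The reverse inequality is clear because $\tau$ is affine.

Choose $t$ with $\tau(y(t))=\tau(x)$ and let $v=x-y(t)$. The first estimate in (2.4) is ii). The other two follow from the preceding bounds, applied to $x$ and to $y(t)$. □

So $y(t)$ is the center of a cross-section of $Q$. The next lemma says that these sections cannot widen unless $f$ decreases by a definite amount along the curve of centers.

**Lemma 2.2** *Let $\gamma\in[2/3,1]$, $v\ne0$ and $(g,v)=0$. For all $t\ge0$,*

$$f(y(t))+a'(\gamma)\log\frac{\|v\|_{y_0}}{\|v\|_{y(t)}}\le f(y_0)+\big(\gamma a'(\gamma)-a(\gamma)\big)t+\log\nu. \tag{2.5}$$

**Proof** At $y=y(t)$, the vectors $e_1=\dot y/\mu$ and $e_2=v/\|v\|_y$ are orthonormal for $f''(y)$, because $f''(y)[\dot y,v]=-e^{-t}(g,v)=0$. Put

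$$A=-\tfrac12f'''(y)[e_1,e_1,e_1],\qquad B=-\tfrac12f'''(y)[e_1,e_2,e_2],\qquad \omega(t)=-\log\|v\|_{y(t)} .$$

Differentiating $\|v\|_y^2$ gives $\dot\omega=\mu B$. Differentiating $\mu^2=(\nabla f,f''^{-1}\nabla f)$ gives $2\mu\dot\mu=-2\mu^2+2\mu^3A$, that is, $\mu A=1+\dot\mu/\mu$.

Let $\theta\in(0,\pi/2)$ be defined by $\cos^2\theta=\gamma/(3\gamma-1)$. Apply the first inequality of (1.3) to the two unit vectors $e_1\cos\theta\pm e_2\sin\theta$ and take the mean:

$$A\cos^3\theta+3B\cos\theta\sin^2\theta\le1 .$$

After multiplication by $\mu$ this reads

$$\mu\ge(1+\dot\mu/\mu)\cos^3\theta+3\dot\omega\cos\theta\sin^2\theta .$$

Let $\mu_0=2\gamma\cos\theta$, so that $\mu_0^2=a(\gamma)$. From $\mu^2\ge2\mu_0\mu-\mu_0^2$ we get

$$-\frac d{dt}f(y)\ge12\gamma\cos^2\theta\sin^2\theta\;\dot\omega+4\gamma\cos^4\theta\,(1+\dot\mu/\mu)-a(\gamma).$$

Here

$$12\gamma\cos^2\theta\sin^2\theta=a'(\gamma),\qquad a(\gamma)-4\gamma\cos^4\theta=\frac{4\gamma^3(3\gamma-2)}{(3\gamma-1)^2}=\gamma a'(\gamma)-a(\gamma).$$

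Integrate from $0$ to $t$. Since $4\gamma\cos^4\theta<2$, and $|\log(\mu(t)/\mu(0))|\le\frac12\log\nu$ by (2.2), we obtain (2.5). □

**Proposition 2.3** *For all $x\in Q$,*

$$e^{f(x)/\nu}\le C(1+\|x\|)^{-1/\nu}+C(1+\|x\|)^{\kappa(\nu)}\|\nabla f(x)\|. \tag{2.6}$$

**Proof** The points with $\tau(x)\le0$ form a bounded set, and for them (2.1) with $y=y_0$ suffices. Otherwise write $x=y(t)+v$ as in Lemma 2.1. We claim that

$$e^{f(y(t))/\nu}\,\|v\|\le Ce^{\kappa(\nu)t}. \tag{2.7}$$

If $\|v\|\le1$ this follows from (2.3). Let $\|v\|>1$. By (2.4) and (2.5), for every $\gamma\in[2/3,1]$,

$$f(y(t))+a'(\gamma)\log\|v\|\le C+\big(\gamma a'(\gamma)-a(\gamma)\big)t .$$

a) If $\nu\le16/9$, take $\gamma=2/3$. Then $a'(\gamma)=16/9\ge\nu$ and the coefficient of $t$ vanishes.

b) If $16/9<\nu\le3$, take $\gamma$ with $a'(\gamma)=\nu$. The coefficient of $t$ is $\nu\kappa(\nu)$.

c) If $\nu>3$, take $\gamma=1$, which gives $f(y(t))+3\log\|v\|\le C+t$. Add $(\nu-3)\log\|v\|\le C+(\nu-3)t$, which comes from (2.4). The coefficient of $t$ becomes $\nu-2=\nu\kappa(\nu)$.

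This proves (2.7). Now (2.1) with $y=y(t)$, together with (2.3) and (2.7), yields

$$e^{f(x)/\nu}\le Ce^{-t/\nu}+Ce^{\kappa(\nu)t}\|\nabla f(x)\|,$$

and (2.4) gives (2.6). □

**Theorem 2.4** *Let $f$ be any $\nu$-barrier. Every sequence in its domain satisfying (1.5) is minimizing. In particular $f\in\mathcal F$ if $\nu\le16/9$.*

**Proof** As explained above, we may suppose that $Q$ contains no line. Bounded subsequences are minimizing by (1.2). If a subsequence tends to infinity, then $Q$ is unbounded, and (2.6) shows that $f\to-\infty$ along it. □

To show that nothing better is true, we first look for a barrier that makes Lemma 2.2 exact up to its constant term. Fix $\gamma\in[2/3,1)$ and set

$$Q_\gamma=\{(z,h):h>0,\ |z|<h^\gamma\},\qquad \rho(z,h)=-\log(1-z^2h^{-2\gamma}),\qquad \beta=\frac{2\gamma}{3\gamma-1}\in(1,\tfrac43],$$

$$F=\rho-2\gamma^2\log h=-\log(h^\gamma-z)-\log(h^\gamma+z)+2\gamma(1-\gamma)\log h. \tag{2.8}$$

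Note that $\beta F=\beta\rho-a(\gamma)\log h$. Below, primes on functions of $(z,h)$ denote derivatives along a direction $(\zeta,\eta)$.

**Proposition 2.5**

*a) $F''>0$ in every nonzero direction, and $\beta F$ is a $\nu_0$-barrier on $Q_\gamma$, where*

$$\nu_0=2\beta\big(\gamma^2+(1-\gamma)^2\big)<a'(\gamma).$$

*b) As $\rho(z,h)\to+\infty$ we have $\eta/h=o(1)$ and $|F'|\le1+o(1)$, uniformly over the points and over the directions normalized by $F''=1$.*

**Proof** The linear maps $(z,h)\mapsto(\lambda^\gamma z,\lambda h)$, $\lambda>0$, preserve $\rho$ and $\eta/h$, and change $F$ by a constant. So we may take $h=1$ and $|z|<1$.

1) *The derivatives.* Put $c=(1-\gamma)/\gamma\in(0,1/2]$ and $\xi=\gamma\eta$. Define $p,q,j,V,W$ by

$$p+q=\frac{\xi-\zeta}{1-z},\quad p-q=\frac{\xi+\zeta}{1+z},\quad j=zq,\quad V=q^2-j^2,\quad W=\frac{c\,\xi^2z^2}{1-z^2}.$$

Then $\xi=p-j$, $V\ge0$, $W\ge0$, and $c\xi^2/(1-z^2)=c\xi^2+W$.

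The first three derivatives of $h^\gamma$ are $\xi$, $-c\xi^2$ and $c(1+2c)\xi^3$. Those of $2\gamma(1-\gamma)\log h$ are $2(1-\gamma)\xi$, $-2c\xi^2$ and $4c(1+c)\xi^3$. Hence (2.8) gives

$$F'=-2\big(\gamma p+(1-\gamma)j\big),\qquad F''=2(p^2+q^2+W), \tag{2.9}$$

$$F'''=-4p^3-12pq^2-\frac{6c\xi^2(p+j)+2c(1+2c)\xi^3}{1-z^2}+4c(1+c)\xi^3 .$$

Thus $F'''=-4T$, where

$$T=p^3+3p(j^2+V)+c\xi^2(\xi+3j)+W\big(3j+(2+c)\xi\big). \tag{2.10}$$

Since $p=q=0$ only for the zero direction, $F''$ is positive definite.

2) *The first inequality of (1.3).* We have $2\beta=4/(2-c)$, and $T$ is odd in the direction. So it is enough to prove that

$$p^2+j^2+V+W=1\quad\Longrightarrow\quad T\le\frac2{\sqrt{2-c}} .$$

Suppose first that $\xi\ge0$ and $p\le0$. Then $j\le0$. Substituting $\xi=p-j$ in (2.10) gives

$$T=(1+c)p^3+3p\big((1-c)j^2+V\big)+2cj^3+W\big((2+c)p+(1-c)j\big),$$

and every term is nonpositive.

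Suppose next that $\xi\ge0$ and $p\ge0$. With the normalization, the last formula becomes

$$T=3p-(2-c)p^3-cj^2(p+2\xi)-(1-c)W\xi\le3p-(2-c)p^3\le\frac2{\sqrt{2-c}} .$$

Suppose finally that $\xi\le0$. Put $s=p+j$, so that $\frac12s^2+\frac12\xi^2+V+W=1$. Then (2.10) can be written

$$T=\tfrac12s^3+\tfrac32s\,(c\xi^2+V+W)+\tfrac12\xi\big((1-c)\xi^2+3V+(1+2c)W\big).$$

If $s\le0$, then $T\le0$. If $s\ge0$, then $c\le1/2$ gives

$$T\le\tfrac12s^3+\tfrac32s\,(1-\tfrac12s^2)\le\sqrt2\le\frac2{\sqrt{2-c}} .$$

3) *The parameter.* By (2.9), $|j|\le|q|$ and the Cauchy–Schwarz inequality,

$$F'^2\le2\big(\gamma^2+(1-\gamma)^2\big)F''.$$

This is the second inequality of (1.3) for $\beta F$, with parameter $\nu_0$. Moreover

$$a'(\gamma)-\nu_0=\frac{4\gamma}{(3\gamma-1)^2}\big(1-2\gamma(1-\gamma)(4-3\gamma)\big)>0,$$

because $\gamma(1-\gamma)\le2/9$ and $4-3\gamma\le2$. At a boundary point of $Q_\gamma$ either $\rho\to+\infty$ or $h\to0$, and $\rho\ge0$. So $F\to+\infty$ there, and a) is proved.

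4) *Proof of b).* If $F''=1$ then $W\le1/2$. Since $1-z^2=e^{-\rho}$, this forces $\xi=o(1)$. Then $F'=-2p+o(1)$. Finally $|p|\le|q|+|\xi|$ and $2p^2+2q^2\le1$ give $|p|\le\frac12+o(1)$. □

We now steepen $\beta F$ near the boundary, slowly enough to keep (1.3), while leaving it unchanged near the axis $z=0$.

**Theorem 2.6** *Let $\nu>16/9$ and $0\le\kappa<\kappa(\nu)$. There is a $C^\infty$ $\nu$-barrier $f$ on a set $Q_\gamma\subset\mathbb R^2$, with $m=-\infty$, and a sequence $\{x_n\}$ such that*

$$(1+\|x_n\|)^\kappa\,\nabla f(x_n)\to0,\qquad f(x_n)\to+\infty .$$

*The first relation also holds along a sequence contained in any prescribed set $\{f=\lambda\}$, $\lambda\in\mathbb R$.*

**Proof** 1) *The function.* Choose $\gamma\in[2/3,1)$ such that

$$a'(\gamma)\le\nu,\qquad \gamma-a(\gamma)/\nu>\kappa. \tag{2.11}$$

If $\nu<3$, solve $a'(\gamma)=\nu$. If $\nu\ge3$, take $\gamma$ close to 1. Write $a=a(\gamma)$. Take $\varepsilon>0$ so small that $b=\nu/(1+\varepsilon)^2$ satisfies

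$$b>\max(\beta,\nu_0),\qquad \kappa':=\gamma-a/b>\kappa .$$

Fix a smooth function $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,+\infty)$. For $L>0$ define

$$\chi(0)=0,\qquad \chi'(\rho)=\beta+(b-\beta)\psi(\rho/L),$$

$$G=\chi(\rho)-a\log h,\qquad f=(1+\varepsilon)G .$$

Since $\chi(\rho)\ge\beta\rho$, the function $f$ tends to $+\infty$ at the boundary of $Q_\gamma$. Also $f(0,h)\to-\infty$ as $h\to+\infty$.

2) *It is a $\nu$-barrier when $L$ is large.* We must check that $G''\geq 0$ and

$$|G'''|\le2\sqrt{1+\varepsilon}\;G''^{3/2},\qquad G'^2\le(1+\varepsilon)\,b\,G''. \tag{2.12}$$

Where $\rho\le L$ we have $G=\beta F$, and Proposition 2.5 a) applies.

Where $\rho\ge L$, normalize the direction by $F''=1$. The terms $o(1)$ below tend to $0$ as $L\to\infty$, uniformly in the point and the direction. By Proposition 2.5 b), the first three derivatives of $\log h$ are $o(1)$. Thus

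$$\rho'=F'+o(1),\qquad\rho''=1+o(1),\qquad\rho'''=F'''+o(1),$$

with $|F'|\le1+o(1)$ and $|F'''|\le2\sqrt\beta$. Since $\chi''$ and $\chi'''$ are $o(1)$, the chain rule gives

$$G'=\chi'F'+o(1),\qquad G''=\chi'+o(1),\qquad G'''=\chi'F'''+o(1).$$

As $1<\beta\le\chi'\le b$, we obtain $G''>0$ and

$$|G'''|\le(2+o(1))\,G''^{3/2},\qquad G'^2\le(b+o(1))\,G''.$$

So (2.12) holds for large $L$. Fix such an $L$.

3) *The sequences.* Where $\rho\ge2L$ we have $G=b\rho-a\log h+\text{const}$. Put $\tilde b=(1+\varepsilon)b$. For a suitable constant $K>0$, the point

$$x(h,\lambda)=\big(h^\gamma\sqrt{1-D},\,h\big),\qquad D=Kh^{-a/b}e^{-\lambda/\tilde b}, \tag{2.13}$$

has $e^{-\rho}=D$ and $f=\lambda$, provided that $D\le e^{-2L}$.

Now $|\partial_z\rho|\le2h^{-\gamma}e^\rho$ and $|\partial_h\rho|\le2h^{-1}e^\rho$. Hence, for $h\ge1$,

$$\|x(h,\lambda)\|\le2h,\qquad\|\nabla f(x(h,\lambda))\|\le Ch^{-\kappa'}e^{\lambda/\tilde b}. \tag{2.14}$$

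Take $h=n$ large, and either $\lambda=\log\log n$ or $\lambda$ fixed. □

Theorems 2.4 and 2.6 together give the announced characterization.

**Corollary 2.7** *Let $\nu\ge1$, $N\ge2$ and $\kappa\ge0$. The test $(1+\|x_n\|)^\kappa\nabla f(x_n)\to0$ implies $f(x_n)\to m$ for all $\nu$-barriers on $\mathbb R^N$ if and only if $\kappa\ge\kappa(\nu)$. All these barriers belong to $\mathcal F$ if and only if $\nu\le16/9$.*

For $N>2$, one extends the planar example by making it independent of the other variables.

**Remark** For $\kappa=0$ and any $\nu>16/9$, the value $\gamma=2/3$ satisfies (2.11). So the single domain $\{h>|z|^{3/2}\}$ carries bad $\nu$-barriers for all $\nu>16/9$. It also carries the barrier $\beta F$, which has parameter $40/27<16/9$ and is therefore in $\mathcal F$. On the bad barriers, the least slope $r(\lambda)=\inf\{\|\nabla f(x)\|:f(x)=\lambda\}$ of [2] vanishes at every level.

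**Examples** Bad behaviour also occurs among the barriers in common use. Let $M$ be an affine map from $\mathbb R^N$ to the real symmetric matrices of order $k$, positive definite at some point. The matrix form of the "Log x" entropy gives the $k$-barrier [8, Proposition 5.4.5]

$$f(x)=-\log\det M(x),\qquad Q=\{x:M(x)\text{ is positive definite}\}. \tag{2.15}$$

**Proposition 2.8** *If $k\le3$, every function (2.15) belongs to $\mathcal F$. For each $k\ge4$ there is one on $\mathbb R^3$ which does not.*

**Proof** Adding an identity block to $M$ does not change $f$, so it suffices to treat $k=3$ and $k=4$.

1) Let $k=3$. As in Theorem 2.4, we may suppose that $Q$ is unbounded and contains no line, and consider only sequences tending to infinity. Then the linear part of $M$ is injective. After a congruence we may suppose that $M(y_0)=I$.

For $\|x\|$ large, write $x=y+v$ with $y=y(t)$ as in Lemma 2.1, and put

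$$Y=M(y),\qquad U=M(x)-Y,\qquad Z=Y^{-1/2}M(x)Y^{-1/2}.$$

The relations $(g,v)=0$ and $(\nabla f(y),v)=0$ mean that $\operatorname{tr}U=0$ and $\operatorname{tr}Z=3$. Moreover

$$\operatorname{tr}Y^{-1}-3=(\nabla f(y),y-y_0)=-e^{-t}\tau(y)\le0,$$

so the eigenvalues of $Y$ satisfy $l_1\ge l_2\ge l_3\ge1/3$.

The eigenvalues of $Z$ lie in $(0,3)$, and $U=Y^{1/2}(Z-I)Y^{1/2}$. In an orthonormal eigenbasis of $Y$ this gives $|U_{ij}|\le2\sqrt{l_il_j}$. From $\operatorname{tr}U=0$ we also get $|U_{11}|\le4l_2$. Thus every entry of $U$ is at most $4\sqrt{l_1l_2}\le4\sqrt{3\det Y}$ in absolute value, and

$$\|v\|\le Ce^{-f(y)/2}.$$

The largest eigenvalue of $Z$ is at least 1, and the other two are at least $1/\operatorname{tr}Z^{-1}$. Hence

$$e^{(f(x)-f(y))/2}=(\det Z)^{-1/2}\le\operatorname{tr}Z^{-1}=3+(\nabla f(x),v).$$

It follows that

$$e^{f(x)/2}\le3e^{f(y)/2}+C\|\nabla f(x)\|.$$

By (2.3) and (2.4), $f(y)\to-\infty$ as $\|x\|\to\infty$. So $f\in\mathcal F$.

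2) Let $k=4$ and

$$M(z,h,u)=\begin{pmatrix}h&z&0&0\\z&1-u&0&0\\0&0&u&0\\0&0&0&u\end{pmatrix},\qquad f=-\log\big(h(1-u)-z^2\big)-2\log u .$$

Here $m=-\infty$. For $n\ge2$ take $z=\sqrt{2n^3-3n^2}$, $h=2n^3$ and $u=1/n$. Then $h(1-u)-z^2=n^2$, so that

$$f=0,\qquad\nabla f=\Big(\frac{2z}{n^2},\,-\frac{1-u}{n^2},\,0\Big)\to0 .\qquad\square$$

## III CONVERGENCE OF THE APPROXIMATE PROXIMAL METHOD

The exact proximal method is minimizing for every closed proper convex function (Güler [4]). The class $\mathcal F$ matters when the subproblems are solved inexactly. Start from $x_0\in Q$ and put $\Phi_n=f+\frac12\|\cdot-x_n\|^2$. The method of [2, Section 3.1] accepts any point $x_{n+1}$ such that

$$\Phi_n(x_{n+1})\le\min\Phi_n+\varepsilon_n, \tag{3.1}$$

$$f(x_{n+1})+\tfrac12\|x_{n+1}-x_n\|^2\le f(x_n). \tag{3.2}$$

For a barrier in $\mathcal F$, Theorem 3.1 of [2] shows that $\varepsilon_n\to0$ is enough. For general $\nu$-barriers the tolerances must decrease at a rate, whose exponent is again $\kappa(\nu)$.

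**Theorem 3.1**

*a) Let $f$ be a $\nu$-barrier. If $\varepsilon_n\to0$ and $\varepsilon_n=O(n^{-\kappa(\nu)})$, every sequence satisfying (3.1) and (3.2) is minimizing.*

*b) Let $\nu>16/9$ and $0\le\kappa<\kappa(\nu)$. There is a $\nu$-barrier in the plane with $m=-\infty$, and a sequence satisfying (3.1) and (3.2) with $\varepsilon_n=o(n^{-\kappa})$, such that $f(x_n)\to0$.*

**Proof** a) We adapt the argument of [2]. Suppose that $f(x_n)$ decreases to $\ell>m$. By (3.2), $\sum\|x_{n+1}-x_n\|^2<\infty$. Hence $\|x_n\|=o(n^{1/2})$, and $\|x_{n+1}-x_n\|\le n^{-1/2}$ along a subsequence.

Let $p_n$ minimize $\Phi_n$. Then $\nabla f(p_n)=x_n-p_n$, and strong convexity gives $\|x_{n+1}-p_n\|\le\sqrt{2\varepsilon_n}$. So $\nabla f(p_n)\to0$, and (3.1) gives $\liminf f(p_n)\ge\ell$.

If $\kappa(\nu)>0$, then along the subsequence

$$\|\nabla f(p_n)\|=O(n^{-\kappa(\nu)/2}),\qquad(1+\|p_n\|)^{\kappa(\nu)}=o(n^{\kappa(\nu)/2}).$$

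Thus, whether or not $\kappa(\nu)$ vanishes, a subsequence of $\{p_n\}$ satisfies (1.5). This contradicts Theorem 2.4.

b) Take $f$ and $\kappa'>\kappa$ from the proof of Theorem 2.6. Choose $\theta\in(0,1/2)$ with $2\theta\kappa'>\kappa$, and then $\delta\in(0,1-2\theta)$. With the notation (2.13), put

$$X(s)=x(s^\theta,s^{-\delta}).$$

For large $s$ we have $f(X(s))=s^{-\delta}$. Along this curve $D\to0$ and $dD/ds=O(1/s)$, so $\|X'(s)\|=O(s^{\theta-1})$.

Set $x_n=X(n+n_0)$. Since $2\theta-2<-1-\delta$, condition (3.2) holds for all $n\ge0$ when $n_0$ is large. By (3.2) and the convexity of $f$,

$$\Phi_n(x_{n+1})\le f(x_n)\le\min\Phi_n+\tfrac12\|\nabla f(x_n)\|^2 .$$

So (3.1) holds with $\varepsilon_n=\frac12\|\nabla f(x_n)\|^2$. By (2.14), $\varepsilon_n=O(n^{-2\theta\kappa'})=o(n^{-\kappa})$, while $f(x_n)\to0$. □
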